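# THE NUMBER OF STAGES OF THE MIN-MAX ALGORITHM FOR ISOTONIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Lee proposed the Min-Max algorithm as a fast way to compute partially ordered isotonic regressions and to simulate isotonic tests. We ask how many stages it takes. On an explicit design of $4n$ equally weighted points in the plane, independent standard normal observations make it take $\exp\{\Theta(\sqrt n)\}$ stages with probability tending to one. For data without ties among averages, the worst case on this design is $2^n$ up to a polynomial factor, whereas on orders of bounded width the number of stages is polynomial. On another family of orders, with unequal weights, the worst case remains superpolynomial even if the fragments of split blocks are re-solved at no cost.

*AMS 2020 subject classification.* Primary 62F30; secondary 68Q25, 90C20.

*Key words and phrases.* Min-Max algorithm, isotonic regression, average-case complexity, increasing subsequences.

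**1. Introduction.** The isotonic regression of a function on a finite partially ordered set is the order preserving function nearest to it in weighted least squares; see Barlow et al. [2]. On a simple order it is found by pooling adjacent violators [1], and a block once formed is never taken apart. The Min-Max algorithm of Lee [11] carries the pooling idea to partial orders, at the price of sometimes splitting a block. Lee proved that the algorithm terminates. In his experiments the number of stages was close to the number of design points, and he recommended the method for simulating the null distributions of isotonic tests. We know of no later analysis of the number of stages.

The problem itself can be solved in polynomial time on every partial order by network flow methods [7], [13], and further algorithms are given in [10] and [14]. Best and Chakravarti [3] analyzed several classical algorithms on a simple order and showed that Van Eeden's method is exponential in the worst case. For general least distance problems, De Loera, Haddock and Rademacher [4] found an exponential example for Wolfe's method. Disser and Mosis [6] obtained such examples for further insertion rules and for the Lawson–Hanson algorithm. These lower bounds concern worst-case data. In our main result, Theorem 6.1, only the design is constructed, and the data are pure noise. The design has $4n$ equally weighted points in the plane, with the coordinatewise order. For independent standard normal observations the number of stages lies between $e^{c\sqrt n}$ and $e^{3\sqrt n}$, for some $c>0$, with probability tending to one. The algorithm can therefore be superpolynomial in the very simulation for which it was proposed.

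The reason is that a split may detach two points from a large block, after which the rest of the block is rebuilt from single points. Earlier splits are repeated during the rebuilding, and each of them starts a rebuilding of its own. In Section 4 we bound the number of repetitions above by counting increasing subsequences, and below by finding disjoint intervals. The square root is the one familiar from Lifschitz and Pittel [12] for the first problem and from Justicz, Scheinerman and Winkler [8] for the second.

Three further results concern deterministic data without ties among averages. The number of stages is polynomial on orders of bounded width (Theorem 3.2). Its maximum on our planar design is $2^n$ up to a polynomial factor (Theorem 4.5). Finally, avoiding the rebuilding does not make the algorithm polynomial. There are problems with $N$ points and unequal weights on which at least $2^{\sqrt{N/2}-2}$ stages remain when all rebuilding is free (Theorem 7.2).

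**2. Some terminology.** Let $X$ be a set of $N$ elements with a partial order $\preccurlyeq$. Let $g$ be a real function and $w$ a positive weight function on $X$. For a nonempty subset $S$ put

$$\mathrm{Av}(S)=\sum_{x\in S}w(x)g(x)\Big/\sum_{x\in S}w(x).$$

We say that there are *no ties* if distinct nonempty subsets have distinct averages. This is assumed in all lemmas and theorems on the algorithm. It holds with probability one when the values of $g$ have a joint density.

Upper and lower sets of $S$ are taken relative to the order on $S$. The *width* of $S$ is the largest number of pairwise non-comparable elements in it. A *level set* is a subset of $X$ which contains everything lying between two of its elements. The *diagram* of $X$ is the graph joining each element to its immediate predecessors. A level set is *connected* if it induces a connected subgraph of the diagram.

As in [11], a *block* is a nonempty level set $B$ none of whose nonempty upper sets has an average above $\mathrm{Av}(B)$. Equivalently,

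$$\mathrm{Av}(L)\ge \mathrm{Av}(B)\quad\text{for each nonempty lower set } L \text{ of } B. \tag{2.1}$$

The components of a level set are upper sets of it. In the absence of ties, every block is therefore connected.

A *block class* is a partition of a level set into blocks such that the relation "some element of $A$ precedes some element of $B$" generates a partial order on the blocks. If $P$ is an immediate predecessor of $V$ in this order, then some element of $P$ precedes some element of $V$, and $P\cup V$ is a connected level set.

**3. Runs of the Min-Max algorithm.** A *stage* acts on a block class as follows.

1. Select the block $V$ of least average. We call $\mathrm{Av}(V)$ the *height* of the stage.
2. If $V$ has no predecessor, remove it. The isotonic regression equals $\mathrm{Av}(V)$ on $V$.
3. Otherwise let $P$ be the immediate predecessor of $V$ of greatest average, let $G=P\cup V$, and let $U$ be the upper set of $G$ of greatest average. Replace $P$ and $V$ by $U$ and the single elements of $F=G-U$.

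If $F$ is nonempty, the stage is a *split* and $F$ is its *fragment*.

A *run* has a domain $D$, which is a level set, and a *ceiling*. It starts from the single elements of $D$ and performs stages within $D$ as long as some block there has an average below the ceiling. A split of height $\lambda$ interrupts it by a nested run with domain $F$ and ceiling $\lambda$, whose final blocks are handed back. The stages of a run which do not belong to its nested runs are its *own* stages. The Min-Max algorithm is the *main run*, with domain $X$ and infinite ceiling. We denote its total number of stages, nested ones included, by $T$.

This is the procedure of [11, Section 3], with the eligibility rule of its Part II written as a recursion. The blocks within $F$ have the same order whether or not the other blocks are taken into account. Indeed, a chain of blocks cannot leave $G$ and return, because $P$ is an immediate predecessor of $V$, and it cannot pass from the upper set $U$ to $F$.

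We use the following facts from [11]. Every stage produces a block class, and the algorithm terminates (Theorems 6.2 and 6.3 there). No block is removed in a nested run (Lemma 4.1 there). Each block $B$ produced by the algorithm has an *identification element* $e(B)$, which is minimal in $B$, and in step 3

$$e(P)\in U \tag{3.1}$$

(Theorem 4.2 there).

LEMMA 3.1. (a) *The heights of the own stages of a run are nondecreasing. If two consecutive own stages have equal heights, then the first is a split with $V\subset F$, and there are more blocks before the second than before the first.*

(b) *In step* 3, *$e(P)$ is minimal in $G$ and is comparable with no element of $F$.*

PROOF. Consider an own stage of height $\lambda$. The untouched blocks have averages above $\lambda$. In step 3 so has $U$, since $\mathrm{Av}(U)\ge\mathrm{Av}(G)>\lambda$. The blocks handed back by a nested run have averages at least $\lambda$, with equality only if one of them is $V$. In that case $U\subset P$. Since $P$ is not an upper set of $G$, we have $U\ne P$, so $P$ has been divided into at least two blocks. This proves (a).

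No element of $V$ precedes an element of $P$, so $e(P)$ is minimal in $G$. By (3.1), all elements of $G$ above it lie in $U$. □

THEOREM 3.2. *If $X$ has width $d$ and there are no ties, then $T<(N+1)^{d(d+2)}$.*

PROOF. Let $T_k$ be the greatest number of stages, nested ones included, in a run whose domain has width at most $k$, and put $T_0=0$. By Dilworth's theorem [5], such a domain is a union of at most $k$ chains. A level set meets each chain in an interval, so the domain contains at most $(N+1)^{2k}$ level sets. By Lemma 3.1(a), each of them serves as $V$ in at most $N$ own stages. By Lemma 3.1(b), every fragment has width at most $k-1$. Hence

$$T_k+1\le N(N+1)^{2k}(T_{k-1}+1)+1\le (N+1)^{2k+1}(T_{k-1}+1),$$

and the result follows by induction. □

**4. A design in the plane.** The *comb* $C_n$ consists of the $4n$ points

$$z_j=(j,\,n-j),\quad y_j=(0,\,-2j),\quad t_j=(n+j,\,-2j),\quad b_j=(n+j,\,-2j-1),$$

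$j=1,\dots,n$, with the coordinatewise order and with $w\equiv1$. The edges of its diagram are

$$y_1\prec z_j,\qquad y_j\prec t_j,\qquad b_j\prec t_j,\qquad y_{j+1}\prec y_j,\qquad y_{j+1}\prec b_j,$$

the last two for $j<n$. The $j$th *tooth* is the upper set $W_j=\{t_j,b_j\}$, and we put $u_j=\mathrm{Av}(W_j)$. Let

$$A_j=\{x: y_j\preccurlyeq x\},\qquad A_j^0=A_j-\{y_j,t_j\}.$$

Thus $A_j^0$ consists of $z_1,\dots,z_n$ and of $y_i,t_i,b_i$ for $i<j$. The only elements outside $A_j$ which precede an element of $A_j$ are $b_j$ and $y_{j+1},\dots,y_n$, and the latter all precede $b_j$.

LEMMA 4.1. *Every split on $C_n$ is, for some $j$, of one of the following two kinds:*

(a) *$U=W_j$ and $F\subset A_j-\{t_j\}$;*

(b) *$V=W_j$ and $F=\{b_j\}$.*

*Moreover, in any stage with $e(P)=b_j$, the set $U$ is $W_j$ or $G$.*

PROOF. The element $e(P)$ is minimal in the connected set $G$, which has at least two elements. It is therefore some $b_j$ or some $y_j$. In either case $G$ does not contain $y_{j+1}$, and by connectedness $G\subset A_j\cup\{b_j\}$.

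Suppose that $e(P)=b_j$. Then $t_j\in G$, so $W_j\subset U$. Since $U$ is connected, either $U=W_j$ or $y_j\in U$. In the latter case $U=G$.

Suppose that $e(P)=y_j$ and that the stage is a split. Then $G\cap A_j\subset U$, so $F=\{b_j\}$ and $g(b_j)<\mathrm{Av}(G)<\mathrm{Av}(P)$. As $b_j$ is minimal in $G$, (2.1) shows that it does not lie in $P$. Thus the connected set $V$ contains $b_j$ but neither $y_j$ nor $y_{j+1}$. Since $V$ has an element above an element of $P$, it equals $W_j$. □

A split of kind (a) will be called a *$j$-split*.

THEOREM 4.2. *Let $I$ be the number of increasing subsequences of $u_1,\dots,u_n$, the empty one included. On $C_n$ we have $T\le 12n^2I$.*

PROOF. Consider the own stages of one run. After a $j$-split, the block $W_j$ precedes no other block, so it is left alone until it is selected as $V$. From then on all heights are at least $u_j$, whereas a $j$-split has height below $\mathrm{Av}(U)=u_j$. So there is at most one $j$-split for each $j$. A split of kind (b) has height $u_j$, and by Lemma 3.1(a) all later heights are greater. The run therefore has at most $2n$ own splits. Every other own stage lowers the number of blocks by one. Hence the run has at most $4n(2n+1)\le12n^2$ own stages.

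The run started by a split of kind (b) has no stages. Suppose that the run started by a $j$-split has an $i$-split. Then $W_i$ lies in the fragment of the $j$-split, so $i<j$. Also $W_i$ is an upper set of the set $G$ of the $j$-split, so $u_i<u_j$. Each run with any stages is thus determined by the sequence $j_1>\dots>j_k$ of splits leading to it, and this sequence satisfies $u_{j_1}>\dots>u_{j_k}$. There are $I$ such sequences. □

For a lower bound we need splits which recur in exactly the same form in many different runs. Let $L_j$ be the nonempty lower set of $A_j$ of least average, and put

$$\lambda_j=\mathrm{Av}(L_j),\qquad F_j=L_j-\{t_j\}.$$

An index $j\ge2$ is called *active* if

(i) $g(y_j)>g(b_j)$;

(ii) every nonempty lower set of $A_j^0$ has an average above $g(t_j)$;

(iii) $L_j$ contains $y_1$ and $t_j$;

(iv) $\mathrm{Av}(F_j)<u_j$.

These conditions involve only the data. Since $F_j$ is also a nonempty lower set of $A_j$, an active index satisfies

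$$g(t_j)<\lambda_j<\mathrm{Av}(F_j)<u_j<g(b_j)<g(y_j). \tag{4.1}$$

LEMMA 4.3. *Let $j$ be active. Every run whose domain contains $L_j\cup\{b_j\}$ and whose ceiling exceeds $\lambda_j$ has an own stage with $V=L_j$ and $P=\{b_j\}$. This stage is a $j$-split, and it starts the run with domain $F_j$ and ceiling $\lambda_j$.*

PROOF. Only own stages need be considered, since a nested run merely rearranges elements of the set $P\cup V$ which started it. Let $D$ be the domain and let $A=A_j\cap D$. Call a stage an *exit* if $V\subset A$ and either $V$ is removed or $P\not\subset A$.

Since $A$ is an upper set of $D$, it remains a union of blocks until the first exit. During this time the lower set $L_j$ of $A$ meets each of these blocks in a lower set. By (2.1), one of them has an average at most $\lambda_j$. It follows that the run cannot end without an exit, and that the first exit and all earlier stages have heights at most $\lambda_j$.

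By (4.1), $\{b_j\}$ is not selected as $V$ in these stages. It can be chosen as $P$ only by the block containing $t_j$, and that would be an exit. So $\{b_j\}$ is still a block at the first exit. From now on $V$ and $P$ refer to this stage.

We claim that $y_j\in V$. Suppose not. Then the block containing $y_j$ precedes $V$. Thus $V$ is not removed, and no block containing a $y_i$ with $i>j$ is an immediate predecessor of $V$. Hence $P=\{b_j\}$ and $t_j\in V$. By connectedness $V=\{t_j\}$, and the height is $g(t_j)$. If $\{y_j\}$ were still a block, it would be an immediate predecessor of $V$, and by (i) it would be preferred to $\{b_j\}$. So $y_j$ took part in an earlier stage.

The first such stage has height at most $g(t_j)<g(y_j)$. In it, therefore, $\{y_j\}$ is chosen as an immediate predecessor of some block $V'\subset A$. There are two cases.

- If $t_j\in V'$, then $V'=\{t_j\}$, and by (3.1) the stage is not a split. By Lemma 3.1(a), all later heights exceed $g(t_j)$, a contradiction.
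- If $t_j\notin V'$, then $V'\subset A_j^0$. An element of $A_j^0-V'$ preceding an element of $V'$ would belong to the level set $D$, and its block would lie strictly between $\{y_j\}$ and $V'$. So $V'$ is a lower set of $A_j^0$ with average at most $g(t_j)$, contrary to (ii).

This proves the claim. Now $V$ is a level set in $A_j$ containing the least element $y_j$, so it is a lower set of $A_j$. Its average is at most $\lambda_j$, and hence $V=L_j$. By (iii), $\{b_j\}$ precedes $V$. Every other element outside $V$ which precedes an element of $V$ also precedes $b_j$. Thus $P=\{b_j\}$. By (iv), $u_j>\mathrm{Av}(G)$, and Lemma 4.1 gives $U=W_j$. □

THEOREM 4.4. *If $C_n$ has $s$ active indices $j_1<\dots<j_s$ such that $u_{j_r}<\lambda_{j_{r+1}}$ for $r<s$, then $T\ge2^s$.*

PROOF. Let $i<j$ be two of these indices. By (4.1), $\lambda_i<u_i<\lambda_j$. We show that $G_i=L_i\cup\{b_i\}$ is contained in $F_j$.

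By Lemma 4.3, applied to the main run, no upper set of $G_i$ has an average above $u_i$. The set $G_i-L_j$ is an upper set of $G_i$. If it were nonempty, $L_j\cup G_i$ would therefore have an average below $\lambda_j$. But $L_j$ contains $y_1$ and hence $y_{i+1},\dots,y_j$, so $L_j\cup G_i$ is a lower set of $A_j$. This contradicts the definition of $L_j$. Thus $G_i\subset L_j-\{t_j\}=F_j$.

By Lemma 4.3, the main run starts the run with domain $F_{j_r}$ and ceiling $\lambda_{j_r}$ for every $r$. By the same lemma and the inclusion just proved, each copy of the $r$th of these runs starts a copy of the $q$th for every $q<r$. This gives a different split for each nonempty subset of $\{1,\dots,s\}$. There is also at least one removal. □

THEOREM 4.5. *The maximum of $T$ on $C_n$, over all $g$ without ties, lies between $2^{n-1}$ and $12n^2\,2^n$.*

PROOF. The upper bound follows from Theorem 4.2. For the lower bound let

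$$g(z_j)=2n,\quad g(t_j)=0,\quad g(b_j)=4j-2,\quad g(y_1)=1,\quad g(y_j)=8j-8\ \ (j\ge2).$$

Then $u_j=2j-1$. The set $B_j=A_j-\{z_1,\dots,z_n\}$ has $3j-1$ elements, and

$$\mathrm{Av}(B_j)=2j-2+\frac1{3j-1},\qquad \mathrm{Av}(B_j-\{t_j\})=2j-2+\frac{2j-1}{3j-2}.$$

Let $j\ge2$. A component of a proper upper set of $B_j$ is either some $\{t_i\}$ or one of $W_i$, $B_i$, $B_i\cup\{b_i\}$ with $i<j$. Each of these has an average at most $2j-3$. Since also $2n>\mathrm{Av}(B_j)$, the set $B_j$ is the unique lower set of $A_j$ of least average.

Conditions (i), (iii) and (iv) can now be read off. Condition (ii) holds because every nonempty lower set of $A_j^0$ has a positive average. Moreover $u_j<2j<\lambda_{j+1}$ for $j<n$. All the inequalities needed are strict, so they persist under a small perturbation of $g$ which removes the ties. Apply Theorem 4.4 to the indices $2,\dots,n$. □

**5. A numerical example.** The repetition can be seen on the nine points of $C_3$ other than $z_1,z_2,z_3$. The data are in Table 5.1 and the stages in Table 5.2, where the depth is the number of nested runs in progress. No tie arises in the execution. Here $L_2=\{y_1,y_2,t_1,t_2,b_1\}$, and $L_3$ consists of all the points except $b_3$.

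TABLE 5.1
*Values of $g$*

| $j$ | $g(y_j)$ | $g(t_j)$ | $g(b_j)$ |
|---|---|---|---|
| 1 | 10 | 3 | 20 |
| 2 | 80 | 2 | 60 |
| 3 | 160 | 1 | 100 |

TABLE 5.2
*The stages on nine points*

| Stage | Depth | $V$ | $\mathrm{Av}(V)$ | $P$ | $U$ | $\mathrm{Av}(U)$ |
|---|---|---|---|---|---|---|
| 1 | 0 | $\{t_3\}$ | 1.00 | $\{y_3\}$ | $\{y_3,t_3\}$ | 80.50 |
| 2 | 0 | $\{t_2\}$ | 2.00 | $\{y_2\}$ | $\{y_2,t_2\}$ | 41.00 |
| 3 | 0 | $\{t_1\}$ | 3.00 | $\{b_1\}$ | $W_1$ | 11.50 |
| 4 | 0 | $\{y_1\}$ | 10.00 | $\{y_2,t_2\}$ | $L_2-W_1$ | 30.67 |
| 5 | 0 | $W_1$ | 11.50 | $L_2-W_1$ | $L_2$ | 23.00 |
| 6 | 0 | $L_2$ | 23.00 | $\{b_2\}$ | $W_2$ | 31.00 |
| 7 | 1 | $\{t_1\}$ | 3.00 | $\{b_1\}$ | $W_1$ | 11.50 |
| 8 | 1 | $\{y_1\}$ | 10.00 | $\{y_2\}$ | $\{y_1,y_2\}$ | 45.00 |
| 9 | 1 | $W_1$ | 11.50 | $\{y_1,y_2\}$ | $F_2$ | 28.25 |
| 10 | 0 | $F_2$ | 28.25 | $\{y_3,t_3\}$ | $L_3-W_2$ | 45.67 |
| 11 | 0 | $W_2$ | 31.00 | $L_3-W_2$ | $L_3$ | 42.00 |
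| 12 | 0 | $L_3$ | 42.00 | $\{b_3\}$ | $W_3$ | 50.50 |
| 13–20 | 1, 2 | as in stages 2–9 | | | | |
| 21 | 1 | $F_2$ | 28.25 | $\{y_3\}$ | $F_3-W_2$ | 54.60 |
| 22 | 1 | $W_2$ | 31.00 | $F_3-W_2$ | $F_3$ | 47.86 |
| 23 | 0 | $F_3$ (removed) | 47.86 | | | |
| 24 | 0 | $W_3$ (removed) | 50.50 | | | |

The second tooth is detached at stage 6, at height $\lambda_2=23$, and it is absorbed again at stage 11, at height $u_2=31$. The third tooth is detached at the greater height $\lambda_3=42$. Its fragment therefore contains the second tooth, and the split of stage 6 recurs at stage 17.

**6. The number of stages under the null hypothesis.** We now let the values of $g$ on $C_n$ be independent with a common density.

THEOREM 6.1. *For every density, $E(T)\le 12n^2e^{2\sqrt n}$. Suppose that the density is positive and continuous on the real line and that $E\,e^{\theta|g(x)|}<\infty$ for some $\theta>0$, as is the case for a normal density. Then there is a constant $c>0$, depending only on the density, such that*

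$$\Pr\big(e^{c\sqrt n}\le T\le e^{3\sqrt n}\big)\to1\qquad\text{as } n\to\infty.$$

PROOF. The $u_j$ are independent with a common continuous distribution. Hence, as in [12],

$$E(I)=\sum_k\binom nk\frac1{k!}\le\sum_k\frac{n^k}{(k!)^2}\le e^{2\sqrt n}.$$

Both upper bounds follow from Theorem 4.2 and Markov's inequality. For the lower bound we shall find indices satisfying Theorem 4.4 whose number is of order $\sqrt n$.

*Step* 1. *Approximating the heights.* Put

$$\xi_i(\lambda)=g(y_i)-\lambda+\min\{0,\ g(b_i)-\lambda,\ 2(u_i-\lambda)\},$$

$$H_j(\lambda)=\sum_{i<j}\xi_i(\lambda)-\sum_{i=1}^n\{\lambda-g(z_i)\}^+ .$$

For $j\ge2$, $H_j(\lambda)$ is the minimum of $\sum_{x\in L}\{g(x)-\lambda\}$ over the lower sets $L$ of $A_j^0$ which contain $y_1$. Thus $H_j$ is piecewise linear and strictly decreasing, with slopes at least $-4n$. Its zero $\gamma_j$ is the least average of such a lower set.

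Let $\mu(\lambda)=E\,\xi_1(\lambda)$ and $\psi(\lambda)=E\{\lambda-g(z_1)\}^+$. Both are continuous. The first decreases strictly from $+\infty$ to $-\infty$, and the second is positive and increasing. We can therefore fix $\alpha<\beta'<\beta$, the last two just below the zero of $\mu$, such that

$$\mu(\alpha)>2\psi(\alpha),\qquad \mu(\beta')<\psi(\beta'),\qquad \mu(\beta)>0.$$

By the strong law of large numbers, with probability tending to one $H_j(\alpha)>0>H_j(\beta')$ for all $n/2<j\le n$. That is,

$$\alpha<\gamma_j<\beta'\qquad\text{for all } n/2<j\le n. \tag{6.1}$$

Let $m=\lceil\sqrt n\,\rceil$ and $h=m\mu(\beta)/(16n)$, so that $h$ is of order $n^{-1/2}$. Chernoff's bound and a union bound over at most $n^2$ pairs show that, with probability tending to one,

$$\sum_{k=i}^{j-1}\xi_k(\beta)\ge \tfrac12 m\mu(\beta)=8nh\qquad\text{whenever } 1\le i\le j-m,\ j\le n.$$

Suppose that this and (6.1) hold, and that $i>n/2$. Since each $\xi_k$ is decreasing, $H_j(\gamma_i)=\sum_{k=i}^{j-1}\xi_k(\gamma_i)\ge8nh$. The bound on the slopes of $H_j$ then gives

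$$\gamma_j\ge\gamma_i+2h\qquad\text{whenever } n/2<i\le j-m,\ j\le n. \tag{6.2}$$

*Step* 2. *Open indices.* Call $j\geq 2$ *open* if every nonempty lower set of $A_j^0$ which omits $y_1$ has an average above $\beta$. Such a lower set either is $\{b_{j-1}\}$ or, for some $2\le k<j$, consists of $y_k,\dots,y_{j-1}$, lower sets of $W_k,\dots,W_{j-1}$, and possibly $b_{k-1}$. Extend the independent triples $(g(y_i),g(t_i),g(b_i))$ to all integers $i$. Then $j$ is open if

$$g(b_{j-1})>\beta\quad\text{and}\quad \sum_{i=k}^{j-1}\xi_i(\beta)>\{\beta-g(b_{k-1})\}^+\ \text{ for all integers } k<j. \tag{6.3}$$

Since $\mu(\beta)>0$, the strong law shows that

$$\inf_{k<j}\Big[\sum_{i=k}^{j-2}\xi_i(\beta)-\{\beta-g(b_{k-1})\}^+\Big]$$

is almost surely finite. It is independent of the triple of index $j-1$, and $\xi_{j-1}(\beta)$ is unbounded above on the event $g(b_{j-1})>\beta$. So (6.3) has a probability $p>0$, the same for all $j$. By the ergodic theorem, with probability tending to one,

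$$\text{at least } pn/3 \text{ of the indices } n/2<j\le n \text{ are open.} \tag{6.4}$$

*Step* 3. *Selecting indices.* Examine the indices $n/2<j\le n$ in increasing order. Call $j$ a *candidate* if it is open, if $\alpha<\gamma_j<\beta'$, and if none of the preceding $m-1$ indices has been selected. With $K=2\beta-\alpha+1$, a candidate is *selected* if

$$\alpha-1<g(t_j)<\alpha,\qquad \gamma_j+h<u_j<\gamma_j+2h,\qquad K<g(y_j)<K+1. \tag{6.5}$$

The values of $g$ on $A_j^0$ determine $\gamma_j$ and determine whether $j$ is a candidate. They are independent of the triple of index $j$. For a candidate, (6.5) confines this triple to a region of volume $2h$ inside a fixed bounded set. So the conditional probability that a candidate is selected is at least $ah$, for a constant $a>0$.

Let $s$ be the number of selected indices, and let $Q$ be the sum of these conditional probabilities over all candidates. Then $s-Q$ is a sum of martingale differences, with variance at most $E(Q)=E(s)\le\sqrt n+1$. Thus $s\ge Q-n^{1/3}$ with probability tending to one. Under (6.1) and (6.4) there are at least $pn/3-sm$ candidates, and we obtain

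$$s\ge ah\,(pn/3-sm)-n^{1/3}.$$

Since $hm$ is bounded and $hn$ is of order $\sqrt n$, there is a constant $c'>0$ such that $s\ge c'\sqrt n$ with probability tending to one.

*Step* 4. *Selected indices are active.* Let $n$ be large, so that in particular $\beta'+2h<\beta$, and let $j$ be selected. Then $g(b_j)=2u_j-g(t_j)<K<g(y_j)$, which is (i). As $j$ is open, every nonempty lower set of $A_j^0$ has an average at least $\gamma_j>\alpha>g(t_j)$, which is (ii).

A nonempty lower set of $A_j$ is the union of $\{y_j\}$ or $\{y_j,t_j\}$ with a possibly empty lower set of $A_j^0$. By (6.5), both $\{y_j\}$ and $\{y_j,t_j\}$ have averages above $\beta$. Hence $\lambda_j>\gamma_j$, and every nonempty lower set of $A_j$ omitting $y_1$ has an average above $\beta$.

The lower set of $A_j^0$ with average $\gamma_j$ has at least $j-1$ elements. Adjoining $y_j$ to it shows that

$$\lambda_j\le\gamma_j+(K+1-\alpha)/j<\beta$$

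for large $n$. Therefore $y_1\in L_j$. Also $t_j\in L_j$, since otherwise adjoining $t_j$ would lower the average. This is (iii). Finally $|F_j|\ge j>n/2$, so for large $n$

$$\mathrm{Av}(F_j)=\lambda_j+\frac{\lambda_j-g(t_j)}{|F_j|}\le\gamma_j+O(1/n)<\gamma_j+h<u_j,$$

where the implied constant depends only on $\alpha$ and $\beta$. This is (iv).

If $i<j$ are both selected, then $j-i\ge m$. By (6.2) and (6.5),

$$u_i<\gamma_i+2h\le\gamma_j<\lambda_j .$$

Theorem 4.4 now gives $T\ge2^{c'\sqrt n}$ with probability tending to one. □

**7. Other treatments of the fragment.** On the comb the main run has at most $12n^2$ own stages, so the superpolynomial cost comes entirely from rebuilding fragments. An obvious remedy is to compute the isotonic regression on $F$ by some other method and hand back the sets on which it is constant. We show that this does not make the algorithm polynomial in general. As in the constructions of Klee and Minty [9] and of [4], a small enlargement of the problem forces the previous computation to be done twice.

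Consider the following game. There are $k$ items in a stack, with real numbers $s_i$ and positive numbers $c_{ij}=c_{ji}$ attached to them. In any arrangement of the stack, the *score* of item $i$ is

$$v_i=s_i-\sum_{j\text{ below }i}c_{ij}.$$

At each move the unretired item of least score is chosen. If all the items below it are retired, it is retired and stays in place. Otherwise it is exchanged with the item just below it. The game ends when every item is retired. It is *regular* if the choice is always unique and if, after each exchange, the item which moved down has a smaller score than the item which moved up.

LEMMA 7.1. *For each $q\ge0$ there is a regular game with $2q+1$ items which ends after at least $2^q$ moves.*

PROOF. One item suffices for $q=0$. Suppose that a regular game is given, with items $1,\dots,k$ numbered from the bottom of the initial stack. Choose $R$ so that $|v_i|<R$ for all items and all arrangements, and let $S=2R(k+1)$. Put a new item $a$ under the stack and a new item $a'$ under $a$. Increase each old $s_i$ by $S$, and let

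$$c_{ia}=2Ri,\qquad c_{ia'}=S-2Ri,\qquad c_{aa'}=1.$$

Choose $s_{a'}$ and then $s_a$ so large that, in every arrangement, the score of $a'$ exceeds $S+R$ and the score of $a$ exceeds that of $a'$.

Let $v_i$ still denote the old score, which depends only on the relative order of the old items. The new score of item $i$ is $v_i$ above $a$, is $v_i+2Ri$ between $a$ and $a'$, and is $v_i+S$ below $a'$. In these three positions it is, respectively, less than $R$, strictly between $(2i-1)R$ and $(2i+1)R$, and greater than $(2k+1)R$.

The new game therefore has three phases. First the old game is played above $a$, each retirement being replaced by an exchange with $a$. Next item 1 sinks until it has passed $a'$, then item 2 does the same, and so on. This restores the initial order of the old items below $a'$. Then the old game is played again with all scores increased by $S$, after which $a'$ and $a$ retire. The ranges of the scores show that the new game is regular, and it has at least twice as many moves as the old one. □

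THEOREM 7.2. *For each $q\ge1$ there is a problem with $N=(2q+1)(q+2)$ elements, with unequal weights and no ties, on which the main run has at least $2^q\ge2^{\sqrt{N/2}-2}$ own stages. Each fragment of the main run is a block and is handed back whole. The same lower bound therefore holds for every variant of the algorithm which differs only in its treatment of fragments, provided that it keeps a fragment whole when that fragment is a block.*

PROOF. Take the game of Lemma 7.1 and number its $k=2q+1$ items from the bottom of the initial stack. Let $X$ have two elements $x_i\prec x_i'$ for each item and, for each pair of items, one element $x_{ij}=x_{ji}$ above $x_i$ and $x_j$. There are no other relations. Then $N=k(k+3)/2$, as stated. Give $x_i$ and $x_i'$ weight 1, give $x_{ij}$ weight $\eta$, and let

$$g(x_i)=s_i+Mi,\qquad g(x_i')=s_i-Mi,\qquad g(x_{ij})=-2c_{ij}/\eta.$$

We take $M$ large and then $\eta$ small. All comparisons below are strict, so $g$ may afterwards be perturbed to remove ties.

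The elements $x_{ij}$ are selected first. During these stages the block containing $x_i$ has average $Mi+O(1)$. By induction it contains, apart from $x_i$, only elements $x_{ij}$ with $j<i$, so it precedes no block containing an $x_j$ with $j<i$. When $\{x_{ij}\}$ is selected, with $i>j$, the block of $x_i$ is therefore an immediate predecessor and is chosen. Next each $x_i'$ is selected and joins the block of $x_i$. By (3.1), none of these stages is a split.

The blocks are now

$$B_i=\{x_i,x_i'\}\cup\{x_{ij}: j\text{ below }i\},\qquad i=1,\dots,k, \tag{7.1}$$

for the initial arrangement. For any arrangement, $\mathrm{Av}(B_i)\to v_i$ as $\eta\to0$. The elements $x_i'$ and $x_{ij}$ have values below all these averages. Hence the sets (7.1) are always blocks, and they are simply ordered in the same way as the stack.

Suppose that the remaining blocks are those of the unretired items in some position of the game. Then $V=B_i$, where $i$ is the item chosen in the game. If $i$ is retired, $V$ is removed. Otherwise $P=B_j$, where $j$ is just below $i$. Let

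$$B_j'=B_j\cup\{x_{ij}\},\qquad B_i'=B_i-\{x_{ij}\}$$

be the sets (7.1) after the exchange. Since $e(P)=x_j$, the set $U$ contains the upper set $B_j'$ of $G$. The rest of $G$ is the block $B_i'$, and $\mathrm{Av}(B_i')<\mathrm{Av}(B_j')$ by regularity. Thus $U=B_j'$ and $F=B_i'$.

Every element of $F$ other than $x_i$ has a value below the ceiling of the nested run, so it cannot remain a block by itself. Since blocks are connected, $F$ is handed back whole. Each move of the game is thus reproduced by one own stage of the main run. □

The isotonic regression on a block is constant, so Theorem 7.2 covers the remedy suggested at the start of this section.

**8. Consequences for simulation.** The procedure of [11, Section 8] approximates a $P$-value by computing the isotonic regressions of many samples drawn under the hypothesis of homogeneity. With equal weights, each sample consists of independent, identically distributed normal variates. By Theorem 6.1, on the comb with $N$ points a single such sample requires $\exp\{\Theta(\sqrt N)\}$ stages with probability tending to one. The difficulty lies in the algorithm alone, since the same simulation can be carried out with any of the polynomial methods cited in Section 1.

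The theorem is asymptotic, and we have not tried to optimize the constant $c$. It does not conflict with the good behavior reported in [11] for problems of up to 76 points. By Theorem 3.2, the number of stages is polynomial, in the absence of ties, for two-way tables with a fixed number of rows. We have not determined its growth on complete square tables, either in the worst case or under the null hypothesis.
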